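# ESTIMABLE FUNCTIONALS OF THE LOGARITHMIC GRADIENT OF A DENSITY IN THE MULTIVARIATE CASE

Claude

*Autonomous unpublished manuscript*

## TABLE OF CONTENTS

Introduction

1. The convex order lemmas
2. The estimation of the law of $\nabla f/f$
3. The estimable functionals
4. Estimation of $E\psi(\nabla f/f)$ and of the information
5. The centre of mass estimator

References

## INTRODUCTION

Bhattacharya (1967) estimated the Fisher information of a location family by means of kernels. Csáki and Vincze (1975) used instead the displacement of the sample mean inside each cell of a partition.

Winzer (1980, Theorem 3.1) extended their method to $p$ dimensions and to the functionals

$$E\,\psi(\nabla f/f)=\int \psi\Big(\frac{\nabla f}{f}\Big) f\,dx .$$

She proved convergence in probability when $\psi$ has bounded second derivatives, $f$ is carried by a box, and the number $N$ of cells tends to infinity with $N=o(n^{p/(p+2)})$. Her argument uses that $f$ is positive and continuously differentiable on the box.

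Under smoothness assumptions, Birgé and Massart (1995) and Laurent (1997) obtained rates of convergence for integral functionals of a density and its derivatives. Cao et al. (2020) sharpened Bhattacharya's bounds.

Without such assumptions, the closest results known to us concern the Fisher information. The constructions of Stone (1975), Bickel (1982) and Schick (1987) estimate $f'/f$ and the information as soon as the latter is finite. Donoho (1988) showed that the information has lower confidence bounds but no useful upper ones.

Le Cam and Schwartz (1960) and Dembo and Peres (1994) gave general topological criteria for the existence of consistent estimators and tests. These criteria do not by themselves tell which functions $\psi$ are admissible.

We answer this question for the class of all densities with an integrable weak gradient. Let $\mu_f$ be the law of the score $(\nabla f/f)(X)$ when $X$ has density $f$. The results are the following.

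a) On $\mathbb R^p$ or on a cube, let $\psi$ be any Borel function. Some estimator of $E\psi(\nabla f/f)$ is consistent at every density of the class with $E|\psi(\nabla f/f)|<\infty$ **if and only if** $\psi$ is continuous and $1+|\xi|+|\psi(\xi)|$ lies between two positive multiples of a convex function. One explicit estimator of $\mu_f$ serves all these $\psi$, with probability one (Theorem 4.1 and Corollary 4.1).

b) On $\mathbb R^p$, the same question is settled for Borel functionals of $\mu_f$ which need not be linear. Such a functional is consistently estimable **if and only if** it is continuous from below in the convex order (Theorem 3.1). Thus our estimator of $\mu_f$ estimates every such functional that can be estimated at all.

c) Winzer's own estimator converges with probability one for every density of finite information on the cube and every continuous $\psi$ of at most quadratic growth. For cells of bounded side ratios, her condition on $N$ is necessary and sufficient for this (Theorem 5.1).

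It follows from a), for example, that a diagonal entry of the information matrix can be estimated whenever it exists, whereas an off-diagonal entry cannot.

The necessity statements in a) and b) refer to the whole class of densities, not to its smooth subclasses. No rates are asserted; the note at the end of Section 3 explains why.

Several tools are borrowed. Jensen's inequality for smoothed scores and the addition of a constant to the denominator are familiar from the work on adaptive estimation cited above. Approximation from below is Donoho's point of view, and category arguments are classical in the theory of consistent estimation. Rapidly oscillating gradients come from the calculus of variations (Kinderlehrer and Pedregal, 1991), as does their combination with Baire's theorem (Dacorogna and Marcellini, 1997).

## 1. THE CONVEX ORDER LEMMAS.

Let $\mathcal P$ be the set of probability measures on $\mathbb R^p$ with a finite first moment and mean zero. Let $\mathcal M$ consist of those whose support spans $\mathbb R^p$. For $\mu\in\mathcal M$, let $U_\mu$ be the interior of the convex hull of the support. It contains $0$, since a centred measure carried by $\{e\cdot\xi\ge0\}$ is carried by $\{e\cdot\xi=0\}$.

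Convergence of measures is weak convergence unless stated otherwise. Convergence in the Wasserstein distance $W_1$ is equivalent to weak convergence together with convergence of the integrals of $|\xi|$. All convex functions are finite on $\mathbb R^p$, and $K$ denotes constants.

For $\nu,\mu\in\mathcal P$ we write $\nu\preceq\mu$ if $\int\Phi\,d\nu\le\int\Phi\,d\mu$ for every convex $\Phi$. After subtracting an affine function, it is enough to test the class

$$\mathcal K=\{\Phi \text{ convex}:\ \Phi\ge0,\ \Phi(0)=0\}.$$

Its members satisfy $\Phi(t\xi)\le t\Phi(\xi)$ for $0\le t\le1$. We say that $\mu_k\to\mu$ **from below** if $\mu_k\to\mu$ and $\mu_k\preceq\mu$ for all $k$. The sequence need not be monotone.

Put $\Phi_{a,b}(\xi)=(a\cdot\xi-b)_+$. For probability measures with finite first moments,

$$\int\Phi_{a,b}\,d\mu_k\to\int\Phi_{a,b}\,d\mu\ \text{ for all }a,b\quad\Longrightarrow\quad\mu_k\to\mu. \tag{1.1}$$

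Indeed, $\int\Phi_{a,b}\,d\mu$ is convex in $b$, with right derivative $-\mu\{a\cdot\xi>b\}$. Derivatives of convergent convex functions converge wherever the limit is differentiable, and the Cramér–Wold theorem gives (1.1).

**LEMMA 1.1.** *Let $\mu_k\to\mu$ be probability measures, and let $\Phi\ge0$ be convex with $\limsup\int\Phi\,d\mu_k\le\int\Phi\,d\mu<\infty$. Then $\int\psi\,d\mu_k\to\int\psi\,d\mu$ for every continuous $\psi$ with $|\psi|\le\Phi$. In particular, convergence from below implies convergence in $W_1$.*

**PROOF.** The functions $\Phi\pm\psi$ are continuous and nonnegative, so $\liminf\int(\Phi\pm\psi)\,d\mu_k\ge\int(\Phi\pm\psi)\,d\mu$. Subtracting the integrals of $\Phi$ gives the first assertion. For the second, take $\psi=\Phi=|\xi|$. ∎

**LEMMA 1.2.** *Let $\mu\in\mathcal M$ and let $F\subset U_\mu$ be compact. There is a $K$ such that $\max_F\Phi\le K\int\Phi\,d\mu$ for all $\Phi\in\mathcal K$. Moreover, there is an $r=r(\mu)>0$ such that*

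$$\max_{|\xi|\le r}\Phi(\xi)\le\int\Phi\,d\mu\qquad(\Phi\in\mathcal K). \tag{1.2}$$

**PROOF.** The function $(\xi,e)\mapsto\mu\{y:e\cdot(y-\xi)>0\}$ is positive and lower semicontinuous on $F\times\{|e|=1\}$. Hence it is at least $1/K$ there, for some $K\ge1$. A convex function is at least $\Phi(\xi)$ on some half-space whose boundary passes through $\xi$. This proves the first assertion.

Apply it to a ball $\{|\xi|\le r_0\}\subset U_\mu$. Since $\Phi(\xi/K)\le\Phi(\xi)/K$, (1.2) holds with $r=r_0/K$. ∎

We also need a strict form of the order. For $\nu\in\mathcal P$ and $\mu\in\mathcal M$, write $\nu\prec\mu$ if the support of $\nu$ is a compact subset of $U_\mu$ and, for some $t<1$,

$$\int\Phi\,d\nu\le t\int\Phi\,d\mu\qquad(\Phi\in\mathcal K).$$

**LEMMA 1.3.** *Let $\mu\in\mathcal M$.*

*a) Suppose that $\nu\prec\mu$, that $\nu_k,\mu_k\in\mathcal P$, and that $\nu_k\to\nu$ and $\mu_k\to\mu$ in $W_1$. If all the $\nu_k$ are carried by one compact set $F\subset U_\mu$, then $\nu_k\preceq\mu_k$ for large $k$.*

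*b) $\mu$ is the $W_1$-limit of finitely supported measures $\nu_k\prec\mu$.*

**PROOF.** a) Choose $\rho>0$ so that the closed $\rho$-neighbourhood of $F$ lies in $U_\mu$. Given $\Phi\in\mathcal K$, select a subgradient $y_\xi$ at each $\xi\in F$ and put

$$\tilde\Phi(x)=\max\Big\{0,\ \sup_{\xi\in F}\big[\Phi(\xi)+y_\xi\cdot(x-\xi)\big]\Big\},\qquad J=\int\tilde\Phi\,d\mu .$$

Then $\tilde\Phi\in\mathcal K$ and $\tilde\Phi\le\Phi$, with equality on $F$. Also $\tilde\Phi$ is Lipschitz with constant $\Lambda=\sup_F|y_\xi|$.

If $y_\xi\neq0$, then $\tilde\Phi(\xi+\rho y_\xi/|y_\xi|)\ge\rho|y_\xi|$. Lemma 1.2 therefore gives $\Lambda\le KJ$, with $K$ independent of $\Phi$. Consequently

$$\int\Phi\,d\nu_k\le\big(t+KW_1(\nu_k,\nu)\big)J,\qquad \int\Phi\,d\mu_k\ge\big(1-KW_1(\mu_k,\mu)\big)J .$$

For large $k$ the first factor is smaller than the second, whatever $\Phi$ may be.

b) Let $Y$ have law $\mu$, and let $\mathcal A_k$ be increasing finite fields which generate $\sigma(Y)$. Take for $\nu_k$ the law of $(1-1/k)E[Y\mid\mathcal A_k]$. These variables converge to $Y$ in $L^1$. Their values lie in $(1-1/k)\overline{U}_\mu\subset U_\mu$, and Jensen's inequality gives $\nu_k\prec\mu$. ∎

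## 2. THE ESTIMATION OF THE LAW OF $\nabla f/f$.

Let $\Omega$ be $\mathbb R^p$ or the cube $C=(0,1)^p$. We denote by $\mathcal D(\Omega)$ the set of probability densities in the Sobolev space $W^{1,1}(\Omega)$. No boundary condition is imposed on $C$.

The gradient of $f\in\mathcal D(\Omega)$ vanishes almost everywhere on $\{f=0\}$. Hence $\nabla f=s_ff$, where $s_f=\nabla f/f$ on $\{f>0\}$ and $s_f=0$ elsewhere. The law $\mu_f$ of $s_f(X)$ has a finite first moment.

If $\Omega=\mathbb R^p$, then $\mu_f\in\mathcal M$. Indeed $\int\nabla f=0$, and a density on $\mathbb R^p$ cannot be constant along a direction.

Let $X_1,\dots,X_n$, $n\ge3$, be a sample from $f$. Put $m=\lceil\log n\rceil$ and $\eta=n^{-1/3}$, and consider the tent functions

$$\varphi_z(x)=\prod_{j=1}^p(1-m|x_j-z_j|)_+,\qquad z\in m^{-1}\mathbb Z^p .$$

If $\Omega=C$, we keep those with $z\in C$. If $\Omega=\mathbb R^p$, we keep those with $z\in[-m,m]^p$ and adjoin one further function, equal to $1$ minus their sum.

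Call the resulting functions $\varphi_1,\dots,\varphi_N$, so that $N=O(m^{2p})$. They are nonnegative, and their partial derivatives are bounded by $m$. Their sum is at most $1$ and tends to $1$ on $\Omega$. When $\Omega=\mathbb R^p$, it equals $1$. Define

$$\hat P_i=\eta+\frac1n\sum_{l=1}^n\varphi_i(X_l),\qquad \hat D_i=-\frac1n\sum_{l=1}^n\nabla\varphi_i(X_l),\qquad S=\sum_{i=1}^N\hat P_i ,$$

$$\hat\mu_n=\frac1S\sum_{i=1}^N\hat P_i\,\delta_{\hat D_i/\hat P_i}. \tag{2.1}$$

**THEOREM 2.1.** *Let $f\in\mathcal D(\Omega)$. With probability one, the following statements hold.*

*a) $\hat\mu_n\to\mu_f$. Moreover, $\int\psi\,d\hat\mu_n\to\int\psi\,d\mu_f$ for all continuous $\psi$ such that $|\psi|$ has a convex, $\mu_f$-integrable majorant.*

*b) If $\Omega=\mathbb R^p$, then $\hat\mu_n\in\mathcal M$ and $\hat\mu_n\preceq\mu_f$ for all large $n$.*

**PROOF.** Put

$$P_i=\int\varphi_if,\qquad D_i=\int\varphi_i\nabla f=-\int f\,\nabla\varphi_i .$$

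The integration by parts is valid on $C$ because the tents vanish on its boundary.

Consider the $(p+1)N$ scalar sample means which enter (2.1). By Hoeffding's inequality, the probability that one of them deviates from its expectation by more than $n^{-2/5}$ is at most $2(p+1)N\exp(-n^{1/5}/(2m^2))$. This is summable in $n$. So, with probability one, for large $n$ and all $i$,

$$\hat P_i=P_i+e_i,\qquad \hat D_i=D_i+e_i\zeta_i,\qquad \eta/2\le e_i\le2\eta,\qquad|\zeta_i|\le\varepsilon_n:=2\sqrt p\,n^{-1/15}. \tag{2.2}$$

We work on this event. Then $\sum e_i\le 2N\eta\to0$ and $S\to1$.

By (2.2), $\hat D_i/\hat P_i$ is a weighted mean of the values $s_f(x)$, with weights $\varphi_i(x)f(x)\,dx$, and of the vector $\zeta_i$, with weight $e_i$. Applying Jensen's inequality and summing over $i$, we get for every convex $\Phi\ge0$

$$S\int\Phi\,d\hat\mu_n\le\int\Phi\,d\mu_f+\Big(\sum_i e_i\Big)\max_{|\xi|\le\varepsilon_n}\Phi(\xi). \tag{2.3}$$

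Now fix $a,b$ and let $F=a\cdot\nabla f-bf$. Then

$$S\int\Phi_{a,b}\,d\hat\mu_n=\sum_i(a\cdot\hat D_i-b\hat P_i)_+=\sum_i\Big(\int\varphi_iF\Big)_++O(N\eta).$$

The last sum tends to $\int F_+$ for every $F\in L^1(\Omega)$. For continuous $F$ with compact support in $\Omega$, this follows from uniform continuity. The general case follows by density, since both expressions are $1$-Lipschitz functions of $F\in L^1$.

As $\int F_+=\int\Phi_{a,b}\,d\mu_f$, (1.1) gives $\hat\mu_n\to\mu_f$. The rest of a) follows from (2.3) and Lemma 1.1.

If $\Omega=\mathbb R^p$, then $\sum\varphi_i=1$. Therefore $\sum\hat D_i=0$, so that $\hat\mu_n\in\mathcal P$, and $S=1+\sum e_i$. As soon as $\varepsilon_n\le r(\mu_f)$, (1.2) and (2.3) give

$$S\int\Phi\,d\hat\mu_n\le S\int\Phi\,d\mu_f\qquad(\Phi\in\mathcal K).$$

Finally, the support of $\mu_f$ contains $p$ linearly independent points. For large $n$, $\hat\mu_n$ charges a small neighbourhood of each of them, and so belongs to $\mathcal M$. ∎

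## 3. THE ESTIMABLE FUNCTIONALS.

A functional of $f$ will be called **estimable** on a class of densities if some sequence of statistics $T_n(X_1,\dots,X_n)$ converges to it in probability at each density of the class.

A set $\mathcal N\subset\mathcal M$ is **hereditary** if $\nu\in\mathcal M$ and $\nu\preceq\mu\in\mathcal N$ imply $\nu\in\mathcal N$. Examples are $\mathcal M$ itself and the measures in $\mathcal M$ with a finite second moment.

**THEOREM 3.1.** *Let $\mathcal N\subset\mathcal M$ be a hereditary Borel set and $\tau:\mathcal N\to\mathbb R$ a Borel function, extended by zero outside $\mathcal N$. The following are equivalent.*

*a) $\tau(\mu_f)$ is estimable on $\{f\in\mathcal D(\mathbb R^p):\mu_f\in\mathcal N\}$.*

*b) $\tau(\mu_k)\to\tau(\mu)$ whenever $\mu_k\to\mu$ from below in $\mathcal N$.*

*c) $\tau(\hat\mu_n)\to\tau(\mu_f)$ with probability one for every $f$ of the class in a).*

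The difficult implication is a) ⇒ b), and it rests on four lemmas.

In these lemmas $\mathcal D$ stands either for $\mathcal D(\mathbb R^p)$ or for the set of $W^{1,1}$ densities on the torus $\mathbb R^p/\mathbb Z^p$. The second set is a subclass of $\mathcal D(C)$ on which $\mu_f\in\mathcal P$, and it will be used in Section 4. For $\mu\in\mathcal M$ put

$$\mathcal B_\mu=\{f\in\mathcal D:\mu_f\preceq\mu\},\qquad\mathcal E_\mu=\{f\in\mathcal D:\mu_f=\mu\}.$$

Both sets carry the $L^1$ distance.

The first lemma is the usual construction of a laminate.

**LEMMA 3.1.** *Let $\pi\in\mathcal P$ have finite support, with convex hull $H$, and let $\delta>0$. There is a Lipschitz function $w$ on $\overline C$, zero on the boundary, such that $\operatorname{dist}(\nabla w,H)\le\delta$ almost everywhere and the law of $\nabla w$ under Lebesgue measure is within $\delta$ of $\pi$ in total variation.*

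**PROOF.** We use induction on the number of atoms. For one atom, take $w=0$.

Otherwise write $\pi=\lambda\delta_a+(1-\lambda)\pi'$, where $a\neq0$, $0<\lambda<1$ and $\pi'$ has one atom fewer. The mean of $\pi'$ is $b=-\lambda a/(1-\lambda)$. Let $\sigma\ge0$ be the continuous function of period $1$ with $\sigma(0)=0$, slope $1$ on $(0,\lambda)$, and slope $-\lambda/(1-\lambda)$ on $(\lambda,1)$. Put

$$w_0(x)=\min\{\varepsilon\,\sigma(a\cdot x/\varepsilon),\ \delta\operatorname{dist}(x,\partial C)\}.$$

Almost everywhere, $\nabla w_0$ is $a$, or $b$, or a vector of length at most $\delta$. Note that $a,b,0\in H$.

Outside a boundary layer of width $\varepsilon/\delta$, the minimum is given by the first expression. Hence $\nabla w_0$ equals $a$ and $b$ on open sets whose volumes tend to $\lambda$ and $1-\lambda$ as $\varepsilon\to0$.

Take $\varepsilon$ small, and fill the second open set, up to a small volume, with finitely many disjoint cubes. Let $w'$ be given by the induction hypothesis for $\pi'$ translated by $-b$, with accuracy $\delta/2$. On each cube $x_0+\ell C$, add $\ell w'((x-x_0)/\ell)$ to $w_0$. The resulting function has the required properties. ∎

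**LEMMA 3.2.** *$\mathcal B_\mu$ is nonempty and closed in $L^1$. The maps $f\mapsto\int\Phi_{a,b}\,d\mu_f$ are lower semicontinuous on it. The positive $C^1$ densities $g\in\mathcal D$ with $\mu_g\prec\mu$ are dense in it.*

**PROOF.** Let $\kappa_\varepsilon$ be the density on $\mathbb R^p$ proportional to $\exp(-\sqrt{1+|x/\varepsilon|^2})$. Its score is bounded by $1/\varepsilon$. By (1.2), it belongs to $\mathcal B_\mu$ for large $\varepsilon$. On the torus, the uniform density belongs to $\mathcal B_\mu$.

Let $f_k\in\mathcal B_\mu$ and $f_k\to f$ in $L^1$. For every measurable set $A$ and every $R>0$,

$$\int_A|\nabla f_k|\le R\int_Af_k+\int(|\xi|-R)_+\,d\mu .$$

The gradients are therefore uniformly integrable and tight. By the Dunford–Pettis theorem they are weakly relatively compact in $L^1$. Every weak limit is the distributional gradient of $f$. Thus $f\in\mathcal D$ and $\nabla f_k\to\nabla f$ weakly in $L^1$.

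If $\Phi(\xi)=\max_i(a_i\cdot\xi+b_i)$ is a maximum of finitely many affine functions, then

$$\int\Phi\,d\mu_f=\int\max_i\,(a_i\cdot\nabla f+b_if)\,dx .$$

This is a convex, $L^1$-continuous function of the pair $(f,\nabla f)$, so it is weakly lower semicontinuous. Hence

$$\int\Phi\,d\mu_f\le\liminf\int\Phi\,d\mu_{f_k}\le\int\Phi\,d\mu .$$

This proves the semicontinuity. It also proves that $f\in\mathcal B_\mu$, because every convex function is an increasing limit of such maxima.

For the last assertion, let $f\in\mathcal B_\mu$ and $g=f*\kappa_\varepsilon$. Then $g$ is positive and $C^1$, $|s_g|\le1/\varepsilon$, and $g\to f$ in $L^1$ as $\varepsilon\to0$. Since $\nabla g=(s_ff)*\kappa_\varepsilon$, Jensen's inequality gives

$$g\,\Phi(s_g)\le\big(f\,\Phi(s_f)\big)*\kappa_\varepsilon\qquad(\Phi\in\mathcal K).$$

So $\mu_g\preceq\mu$. Taking for $\Phi$ the distance to $\overline U_\mu$, we see that the support of $\mu_g$ is a compact subset of $\overline U_\mu$.

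It remains to shrink the score. Let $0<t<1$. On $\mathbb R^p$ put $g_t(x)=t^pg(tx)$, whose score has the law of $ts_g(X)$, $X\sim g$. On the torus put $g_t=tg+1-t$, whose score is $(tg/g_t)s_g$, where $\max(tg/g_t)<1$.

In both cases the support of $\mu_{g_t}$ is compact in $U_\mu$, and $\int\Phi\,d\mu_{g_t}\le t\int\Phi\,d\mu_g$ for $\Phi\in\mathcal K$. Thus $\mu_{g_t}\prec\mu$. Finally, $g_t\to g$ in $L^1$ as $t\to1$. ∎

**LEMMA 3.3.** *$\mathcal E_\mu$ is a dense $G_\delta$ subset of $\mathcal B_\mu$.*

**PROOF.** For rational $a,b$ and rational $\gamma>0$, the set

$$O=\Big\{f\in\mathcal B_\mu:\int\Phi_{a,b}\,d\mu_f>\int\Phi_{a,b}\,d\mu-\gamma\Big\}$$

is open in $\mathcal B_\mu$ by Lemma 3.2. By continuity in $(a,b)$ and by (1.1), the intersection of all these sets is $\mathcal E_\mu$. Since $\mathcal B_\mu$ is complete, Baire's theorem reduces the problem to showing that each $O$ is dense.

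By Lemma 3.2, it suffices to approximate a positive $C^1$ density $g$ with $\mu_g\prec\mu$. The two parts of Lemma 1.3 provide a finitely supported $\nu$ with

$$\mu_g\preceq\nu\prec\mu,\qquad\int\Phi_{a,b}\,d\nu>\int\Phi_{a,b}\,d\mu-\gamma . \tag{3.1}$$

Let $y_1,\dots,y_q$ be its atoms and $H\subset U_\mu$ their convex hull.

Strassen's theorem (1965) states that two laws in convex order are the laws of a pair $(U,V)$ with $E[V\mid U]=U$. Apply it to $\mu_g\preceq\nu$, and put $\lambda_j(x)=P(V=y_j\mid U=s_g(x))$. Then, almost everywhere,

$$\sum_j\lambda_j=1,\qquad\sum_j\lambda_jy_j=s_g,$$

and moreover $\int\lambda_jg=\nu\{y_j\}$.

Given $\delta>0$, choose finitely many disjoint cubes $Q$ which carry all but $\delta$ of the mass of $g$, and on each of which $\log g$ and $s_g$ oscillate by less than $\delta$. Put

$$g_Q=\int_Qg,\qquad\pi_Q=\frac1{g_Q}\sum_j\Big(\int_Q\lambda_jg\Big)\delta_{y_j}.$$

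The mean $m_Q$ of $\pi_Q$ is the $g$-average of $s_g$ over $Q$. Hence $|s_g-m_Q|\le\delta$ on $Q$.

Apply Lemma 3.1 to $\pi_Q$ translated by $-m_Q$, and tile $Q$ with small rescaled copies of the function obtained. Doing this for every $Q$ gives a Lipschitz function $w$ which vanishes outside the cubes. If the tiles are small enough, $|w|\le\delta$. Define

$$g_\delta=ge^w\Big/\int ge^w .$$

Then $e^{-2\delta}\le g_\delta/g\le e^{2\delta}$, so $g_\delta\to g$ in $L^1$ as $\delta\to0$. The score of $g_\delta$ is $s_g+\nabla w$. It lies within $2\delta$ of $H$ almost everywhere, and in particular $g_\delta\in\mathcal D$.

On each $Q$, this score differs by at most $\delta$ from $m_Q+\nabla w$. The law of the latter, under normalized Lebesgue measure on $Q$, is within $\delta$ of $\pi_Q$ in total variation. Also, $g_\delta$ is within a factor $e^{\pm3\delta}$ of the constant $g_Q/|Q|$ on $Q$. Finally, $\sum_Qg_Q\pi_Q$ is setwise at most $\nu$ and has mass at least $1-\delta$.

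It follows that $\mu_{g_\delta}\to\nu$ as $\delta\to0$. For small $\delta$ the supports lie in a fixed compact subset of $U_\mu$, so the convergence also holds in $W_1$. Lemma 1.3 a) now gives $\mu_{g_\delta}\preceq\mu$ for small $\delta$. Together with (3.1), this shows that $g_\delta\in O$ for small $\delta$. ∎

**REMARK.** In particular, every $\mu\in\mathcal M$ is the law of a score. On $\mathbb R^p$, this existence statement is related to the theorem on moment measures of Cordero-Erausquin and Klartag (2015), which provides a log-concave solution. Here we need that the solutions are generic in $\mathcal B_\mu$.

**LEMMA 3.4.** *Let $\mu_k\to\mu$ from below in $\mathcal M$. Suppose that statistics $T_n$ converge in probability to a number $t$ under every $f\in\mathcal E_\mu$, and to a number $t_k$ under every $f\in\mathcal E_{\mu_k}$. Then $t_k\to t$.*

**PROOF.** Fix $\varepsilon>0$ and put

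$$A_l=\{f\in\mathcal B_\mu:\ P_f(|T_n-t|>\varepsilon)\le\tfrac12\ \text{ for all }n\ge l\}.$$

These sets are closed, because the probability of an event depending on $n$ observations changes by at most $n\|f-g\|_1$ when $f$ is replaced by $g$. Their union contains $\mathcal E_\mu$. By Lemma 3.3 and Baire's theorem, some $A_l$ contains a nonempty open subset $O$ of $\mathcal B_\mu$.

By Lemma 3.2, $O$ contains a density $g$ with $\mu_g\prec\mu$. By Lemmas 1.1 and 1.3 a), $g\in\mathcal B_{\mu_k}$ for all large $k$. Since $\mathcal B_{\mu_k}\subset\mathcal B_\mu$, the set $O\cap\mathcal B_{\mu_k}$ is then nonempty and open in $\mathcal B_{\mu_k}$.

Lemma 3.3, applied to $\mu_k$, shows that this set contains some $f\in\mathcal E_{\mu_k}$. Under this $f$ we have $T_n\to t_k$ in probability, while $f\in A_l$. Hence $|t_k-t|\le\varepsilon$. ∎

**PROOF** (of Theorem 3.1). Lemma 3.4 gives a) ⇒ b).

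Assume b). By Theorem 2.1 and heredity, with probability one the measures $\hat\mu_n$ eventually lie in $\mathcal N$ and converge to $\mu_f$ from below. This gives c). The implication c) ⇒ a) is immediate. ∎

**NOTE.** Suppose that $\nu\preceq\mu$ in $\mathcal N$ and $\tau(\nu)\ne\tau(\mu)$. By Lemma 3.3, every density in $\mathcal E_\nu$ is an $L^1$-limit of densities in $\mathcal E_\mu$. So no estimator of $\tau(\mu_f)$ is uniformly consistent, even on $\mathcal E_\nu\cup\mathcal E_\mu$, and there is no uniform rate.

## 4. ESTIMATION OF $E\psi(\nabla f/f)$ AND OF THE INFORMATION.

We return to Winzer's functionals, and allow prior knowledge in the form of a moment condition on the score.

Let $G:\mathbb R^p\to\mathbb R$ be a Borel function with $G(\xi)\ge1+|\xi|$. Its largest convex minorant is

$$G^{**}(\xi)=\inf\Big\{\int G\,d\pi:\ \pi\text{ a finitely supported probability with mean }\xi\Big\},$$

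and $G^{**}(\xi)\ge1+|\xi|$.

**THEOREM 4.1.** *Let $\Omega$ be $\mathbb R^p$ or $C$, and let $\psi$ be a Borel function with $|\psi|\le G$. Then $E\psi(\nabla f/f)$ is estimable on*

$$\{f\in\mathcal D(\Omega):\ E\,G(\nabla f/f)<\infty\}$$

*if and only if $\psi$ is continuous and $|\psi|\le KG^{**}$ for some constant $K$. In that case*

$$\frac1S\sum_{i=1}^N\hat P_i\,\psi\Big(\frac{\hat D_i}{\hat P_i}\Big)\longrightarrow E\,\psi(\nabla f/f) \tag{4.1}$$

*with probability one, for every $f$ of the class.*

**PROOF.** Sufficiency and (4.1) follow from Theorem 2.1 a), with the majorant $KG^{**}\le KG$.

Suppose now that the functional is estimable. We apply Lemma 3.4, on the torus if $\Omega=C$. It shows that

$$\int\psi\,d\mu_k\to\int\psi\,d\mu \tag{4.2}$$

whenever $\mu_k\to\mu$ from below in $\mathcal M$ and $G$ is integrable for all these measures.

*Continuity.* Let $\xi_k\to\xi$, and let $u_1,\dots,u_p$ be the coordinate vectors. Choose a finitely supported $\mu\in\mathcal M$ which charges $\xi$ and all the points $\xi\pm u_j$. Put $\theta=\mu\{\xi\}$.

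For large $k$ there is a probability $\pi_k$ on these $2p+1$ points which has mean $\xi_k$ and gives $\xi$ the mass $1-\sum_j|(\xi_k-\xi)_j|$. Put

$$\mu_k=\mu+\theta(\delta_{\xi_k}-\pi_k).$$

For large $k$, this is a finitely supported member of $\mathcal M$. It converges to $\mu$, and $\mu_k\preceq\mu$ by Jensen's inequality. Since $\int\psi\,d\pi_k\to\psi(\xi)$, (4.2) gives $\psi(\xi_k)\to\psi(\xi)$.

*Growth.* Suppose that $|\psi|/G^{**}$ is unbounded. For $k\ge1$, choose $\xi_k$ and a finitely supported probability $\pi_k$ with mean $\xi_k$ such that

$$|\psi(\xi_k)|\ge4^kG^{**}(\xi_k),\qquad\int G\,d\pi_k\le2G^{**}(\xi_k).$$

Let $\theta_k=2^{-k-1}/G^{**}(\xi_k)$. Then $\sum\theta_k\le\frac12$ and $\sum\theta_k\int G\,d\pi_k\le1$. Put

$$\mu=\sum_{k\ge1}\theta_k\pi_k+\Big(1-\sum_{k\ge1}\theta_k\Big)\pi_0,\qquad\mu_k=\mu+\theta_k(\delta_{\xi_k}-\pi_k).$$

Here $\pi_0$ is a probability whose support is finite and spans $\mathbb R^p$, and whose mean is chosen to make $\mu$ centred.

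All these measures belong to $\mathcal M$ and integrate $G$, and $\mu_k\to\mu$ from below. However,

$$\Big|\int\psi\,d\mu_k-\int\psi\,d\mu\Big|\ge2^{-k-1}(4^k-2)\to\infty ,$$

which contradicts (4.2). ∎

**COROLLARY 4.1.** *Let $\Omega$ be $\mathbb R^p$ or $C$, and let $\psi$ be any Borel function. Then $E\psi(\nabla f/f)$ is estimable on $\{f\in\mathcal D(\Omega):E|\psi(\nabla f/f)|<\infty\}$ if and only if $\psi$ is continuous and*

$$\Phi(\xi)\le1+|\xi|+|\psi(\xi)|\le K\Phi(\xi)$$

*for some convex $\Phi$ and some $K$. In that case (4.1) holds with probability one.*

**PROOF.** Take $G=1+|\xi|+|\psi|$. Since $G^{**}\ge1+|\xi|$, the quotient $|\psi|/G^{**}$ is bounded exactly when $G/G^{**}$ is bounded. The latter is equivalent to the displayed condition. ∎

**NOTE.** The condition holds for every continuous $\psi$ of at most linear growth, for every power $|\xi|^r$ with $r>0$, and for $e^{|\xi|}$.

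Bounded second derivatives do not imply it, even for $p=1$. The function $\psi(\xi)=\xi^2\sin\log(1+\xi^2)$ has a bounded second derivative. Interpolation between its consecutive zeros gives $G^{**}=1+|\xi|$, while $|\psi|/(1+|\xi|)$ is unbounded.

**COROLLARY 4.2.** *Let $\psi(\xi)=\xi^TA\xi$, with $A$ symmetric. Then $E\psi(\nabla f/f)$ is estimable on the class of Corollary 4.1 if and only if $A$ is positive or negative semidefinite.*

**PROOF.** If $A$ is semidefinite, then $|\psi|$ is convex.

Otherwise there are vectors $u,v$ with $\psi(u)=1$ and $\psi(u\pm v)=0$. With $G=1+|\xi|+|\psi|$, as $t\to\infty$,

$$G^{**}(tu)\le\tfrac12G(t(u+v))+\tfrac12G(t(u-v))=O(t),$$

whereas $\psi(tu)=t^2$. ∎

Thus the information $E(\sum_j\partial_jf/f)^2$ of Winzer's Corollary 3.1 can be estimated on $\mathcal D(\Omega)$ whenever it is finite. For the off-diagonal entries in her Corollary 3.2, absolute convergence of the defining integral is not enough for any estimator. If $E|\nabla f/f|^2<\infty$, the whole information matrix $I(f)=\int\xi\xi^Td\mu_f$ is estimable by Theorem 4.1.

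Theorem 3.1 also decides which functions of this matrix are estimable.

**COROLLARY 4.3.** *Let $\chi$ be a real Borel function on the positive definite matrices. Then $\chi(I(f))$ is estimable on $\{f\in\mathcal D(\mathbb R^p):E|\nabla f/f|^2<\infty\}$ if and only if $\chi(A_k)\to\chi(A)$ whenever $A_k\to A$ are positive definite and every $A-A_k$ is positive semidefinite.*

**PROOF.** Let $\mu_k\to\mu$ from below in $\mathcal M$, where $\mu$ has a finite second moment. The covariance matrices $A_k$ converge to $A$ by Lemma 1.1. Each $A-A_k$ is positive semidefinite, because $(a\cdot\xi)^2$ is convex.

Conversely, for any such matrices, the normal laws $N(0,A_k)$ converge to $N(0,A)$ from below. Now apply Theorem 3.1. ∎

For example, given $c>0$, one can decide consistently between $\operatorname{tr}I\le c$ and $\operatorname{tr}I>c$, as Donoho's lower confidence bounds suggest. One cannot decide consistently between $\operatorname{tr}I<c$ and $\operatorname{tr}I\ge c$.

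## 5. THE CENTRE OF MASS ESTIMATOR.

Divide $C$ by a grid into $N=N_n$ equal boxes $C_i$, with sides $h_1,\dots,h_p$ whose ratios remain bounded. Put $h=\max h_j$, so that $N$ is of the order of $h^{-p}$.

Let $c_i$ be the centre of $C_i$, $n_i$ the number of observations in $C_i$, and $\bar X_i$ their mean. Winzer's estimator is

$$\hat T_n(\psi)=\sum_{i:\,n_i>0}\frac{n_i}{n}\,\psi(\hat s_i),\qquad\hat s_{ij}=\frac{12(\bar X_{ij}-c_{ij})}{h_j^2}.$$

Her normalization differs from $12/h_j^2$ by factors tending to $1$, which do not affect what follows.

**THEOREM 5.1.** *The following are equivalent.*

*a) $N\to\infty$ and $N=o(n^{p/(p+2)})$.*

*b) For every $f\in\mathcal D(C)$ with $E|\nabla f/f|^2<\infty$, with probability one, $\hat T_n(\psi)\to E\psi(\nabla f/f)$ for all continuous $\psi$ such that $\psi/(1+|\xi|^2)$ is bounded.*

*c) $\hat T_n(|\xi|^2)\to E|\nabla f/f|^2$ in probability for every positive smooth density on $\overline C$.*

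**PROOF.** *a) ⇒ b).* By a), $N=o(nh^2)$, and $nh^2\ge n^{p/(p+2)}$ for large $n$. Boxes of probability zero may be ignored. Let $r(x)=r_i$ on $C_i$, where

$$r_{ij}=12\big(E[X_j\mid X\in C_i]-c_{ij}\big)/h_j^2 .$$

On $C_i$, put $k_j(x)=\frac32-6(x_j-c_{ij})^2/h_j^2$. This function lies in $[0,\frac32]$, has average $1$, and vanishes on the two faces normal to the $j$-th axis. Integration by parts gives

$$r_{ij}=\int_{C_i}k_j\,\partial_jf\Big/\int_{C_i}f .$$

Thus the $j$-th component of $r$ is obtained from that of $s_f$ by the operator

$$Au=\int_{C_i}k_juf\Big/\int_{C_i}f\quad\text{on }C_i .$$

Its norm on $L^2(f)$ is at most $\frac32$.

Let $u$ be continuous on $\overline C$, and let $\bar f$ be the function equal on each box to the average of $f$ there. Since $k_j-1$ has average zero on each box and $|k_j-1|\le1$,

$$\int|Au-u|f\le\tfrac32\max_i\operatorname{osc}_{C_i}u+\|u\|_\infty\|f-\bar f\|_1\to0 .$$

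As $Au$ is uniformly bounded, $Au\to u$ in $L^2(f)$. By density, the same holds for every $u\in L^2(f)$. Hence

$$r\to s_f\quad\text{in }L^2(f). \tag{5.1}$$

Write $\|v\|_n^2=n^{-1}\sum_l|v(X_l)|^2$, and let $u$ be a fixed bounded vector field. The variables $|r(X_l)-u(X_l)|^2$ are at most $Kh^{-2}$, and their means are bounded by (5.1). By Bernstein's inequality, their average exceeds its mean by $\varepsilon$ with probability at most $\exp(-c_\varepsilon nh^2)$, which is summable.

Together with (5.1) and the strong law for $|s_f-u|^2$, this gives

$$\limsup\|r-s_f\|_n\le2\|s_f-u\|_{L^2(f)}$$

with probability one. Letting $u$ tend to $s_f$ along a sequence, we obtain

$$\|r-s_f\|_n\to0\quad\text{with probability one.} \tag{5.2}$$

Next, condition on the boxes in which the observations fall. For occupied boxes put

$$Z_{ij}=\sqrt{n_i}\,\big(\bar X_{ij}-E[X_j\mid X\in C_i]\big)/h_j .$$

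For fixed $j$, these variables are conditionally independent. Hoeffding's inequality gives $P(|Z_{ij}|>t)\le2e^{-2t^2}$, and so $E\exp(Z_{ij}^2)\le3$. Therefore

$$P\Big(\sum_i\frac{n_i}{n}(\hat s_{ij}-r_{ij})^2>\varepsilon\Big)=P\Big(\sum_iZ_{ij}^2>\frac{\varepsilon nh_j^2}{144}\Big)\le3^N\exp\Big(-\frac{\varepsilon nh_j^2}{144}\Big).$$

This is summable. Combining it with (5.2), we find that $\|\hat s-s_f\|_n\to0$ with probability one, where $\hat s=\hat s_i$ on $C_i$.

With probability one, the empirical law of the vectors $s_f(X_l)$ converges to $\mu_f$, together with its second moment. The same is therefore true of $\sum_i(n_i/n)\delta_{\hat s_i}$. Lemma 1.1 now gives b).

*b) ⇒ c)* is immediate.

*c) ⇒ a).* If $N$ does not tend to infinity, one partition occurs infinitely often. With its side $h_1$, take $f(x)=1+\frac12\cos(2\pi x_1/h_1)$. By symmetry, all $r_i$ vanish. So $\hat T_n(|\xi|^2)\to0$ along this subsequence, although $E|\nabla f/f|^2>0$.

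Suppose finally that $N\ge cn^{p/(p+2)}$ along a subsequence, for some $c>0$, and take $f=1$. Then

$$\hat T_n(|\xi|^2)\ge\frac{144\,V}{nh_1^2},\qquad V=\sum_iZ_{i1}^2 .$$

The number of occupied boxes is at most $M=\min(n,N)$, and its expectation is at least $(1-e^{-1})M$. Conditionally, $EZ_{i1}^2=\frac1{12}$ and $EZ_{i1}^4\le K$. Hence $EV\ge M/24$ and $EV^2\le KM^2$.

By the Paley–Zygmund inequality, $V\ge M/48$ with probability bounded away from zero. Along the subsequence, $M/(nh_1^2)$ is also bounded away from zero, since it is of the order of $\min(N^{2/p},N^{1+2/p}/n)$. Thus $\hat T_n(|\xi|^2)$ does not converge in probability to the true value $0$. ∎
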